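# Value-Function-based Sequential Minimization without Constraint Qualifications: Generic Convergence and Sharp Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level Value-Function-based Sequential Minimization (BVFSM) approximates a bi-level problem by single-level problems and needs no lower-level convexity. Its known convergence theorem gives no rate, and it requires a constraint qualification that fails on an open set of problems. We address both limitations for data that are merely continuous. First, we identify the epi-limit of BVFSM with no qualification. We prove that this limit is the closure of the true value function for all lower-level data outside countably many Lipschitz hypersurfaces, in the optimistic and in the pessimistic case. Second, under a Gaussian perturbation of the lower level, we bound the expected error at every stage. The bound has explicit constants, its exponents do not depend on the dimensions, and it is attained up to an absolute factor. Third, we show that some problems must be excluded: the optimal value of a smooth bi-level problem is not a Borel function of the data, so no sequential scheme with Borel outputs converges on all problems.

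## 1 Introduction

Hyper-parameter tuning, meta learning and adversarial training all optimize one objective over the solutions of another problem. With functional constraints on both levels, such a Bi-Level Optimization (BLO) problem reads

$$
\text{“}\min_{x\in X}\text{”}\ F(x,y)\quad\text{s.t.}\quad H(x,y)\le u,\quad y\in S(x):=\operatorname*{argmin}_{y\in Y}\{f(x,y):h(x,y)\le0\}.
$$

Here $F$ and $H=(H_1,\dots,H_I)$ describe the Upper Level (UL), and $f$ and $h=(h_1,\dots,h_J)$ describe the Lower Level (LL). The level $u$ is a real number, and vector inequalities are componentwise. Since $S(x)$ can have several elements, the UL minimizes either the optimistic or the pessimistic value function,

$$
\varphi(x):=\inf\{F(x,y):y\in S(x),\ H(x,y)\le u\},\qquad
\varphi^p(x):=\sup\{F(x,y):y\in S(x)\}.
$$

In the pessimistic case, UL constraints involve only $x$ and are included in $X$.

Liu, Liu, Zeng, Zhang and Zhang [1] introduced BVFSM, which replaces $\varphi$ by single-level value functions $\varphi_k$. Their main theorem states that $\varphi_k$ epi-converges to $\varphi$. It assumes continuously differentiable data, a level-bounded $F$, nonempty LL solution sets, and the following Constraint Qualification (CQ):

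$$
\text{for all }x\in X\text{ and all }j,\quad 0\text{ is not a local optimal value of }h_j(x,\cdot).\tag{CQ}
$$

Two limitations remain. Condition (CQ) is violated when a single constraint creates a new component of the LL feasible set as $x$ moves, and small perturbations need not restore it (Section 5.1). Moreover, the theorem does not bound the error at any finite $k$. In the worst case, extremely small LL infeasibilities can cause large UL errors [2].

Our contributions are the following.

- We determine the epi-limit of BVFSM for continuous data with no CQ. It is the closure of $\varphi$ for all LL data outside countably many Lipschitz hypersurfaces (Theorem 1). The pessimistic case is covered as well (Corollary 1).
- For a Gaussian perturbation of an arbitrary continuous problem with compact $Y$, we prove an explicit error bound (Theorem 2). With penalty parameter $\sigma$, barrier parameter $\sigma_B$ and regularization parameters $\mu,\theta$, it has order $\sigma^{1/3}+\sigma_B^{1/4}+\mu^{1/2}+\theta$. No convexity, smoothness, error bound, semialgebraicity or CQ is used.
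- We show that this bound is attained by a convex quadratic LL problem (Section 5.3). Thus nonconvexity and failure of the CQ do not worsen the exponents.
- We prove that no sequential scheme with Borel outputs converges on all smooth problems (Theorem 3).

As in [1], all sub-problems are solved globally. Statements about a perturbed problem compare BVFSM with the solution of that same perturbed problem.

## 2 Related Works

**Asymptotic approximation.** Royset [3] obtains convergence of a lifted optimistic formulation without convexity or smoothness, under calmness conditions on the LL problem. For pessimistic BLO, Cao et al. [4] prove epi-convergence of a smooth approximation when the LL is convex, $F$ is concave in $y$, and $\varphi^p$ is lower semicontinuous. Parra and Salas [5] need no CQ for their approximation theorem. They keep the LL constraints exact inside a bi-level sub-problem and assume lower semicontinuity of $\varphi^p$. These results do not quantify the error in the optimal value.

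**Non-asymptotic approximation.** Error estimates for value-function penalties are available under Polyak–Łojasiewicz (PL) or error bound conditions that are uniform in $x$ [6, 7, 8]. Without such conditions, smooth bi-level problems are as general as lower semicontinuous minimization, as shown by Bolte et al. [9]. They also observe that non-Borel sets can arise within a single problem. Theorem 3 follows their use of Whitney's theorem on zero sets, but concerns the dependence of the optimal value on the data.

**Genericity.** Jiang et al. [10] show that the usual LL regularity conditions are prevalent at almost every $x$, but not at every $x$. The former does not suffice for our purpose, because minimizing sequences can converge to an exceptional $x$. Ke et al. [11] prove generic partial calmness of a combined reformulation when $x$ is one-dimensional. In generic bimatrix games, the optimistic and pessimistic values coincide [12].

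Several of our tools have earlier origins. Relaxation by strict LL inequalities comes from generalized semi-infinite programming, where it generically describes the closure of the feasible set [13]. That result does not cover BLO, whose constraint $f(x,y)-f(x,z)\le0$ has a non-generic form. Adding a multiple of $F$ to $f$ is due to Molodtsov [14], see also [15]. We perturb the constraints along with the objective, and then integrate over objective levels. Covering exceptional sets by Lipschitz hypersurfaces follows Zajíček [16], and the Gaussian model is that of smoothed analysis [17].

## 3 The Algorithmic Framework

### 3.1 Value-Function-based Approximation with Functional Constraints

We use $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The LL value function is $f^*(x):=\inf\{f(x,y):y\in Y,\ h(x,y)\le0\}$. Let $B_k$ be a barrier function, and let $P_k$ be a penalty or modified barrier function. BVFSM [1] is defined by

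$$
f_k^*(x):=\inf_{y\in Y}\Big\{f(x,y)+\sum_jB_k(h_j(x,y))+\frac{\mu_k}2\|y\|^2\Big\},
$$

$$
Q_k(x,y):=\sum_jP_k(h_j(x,y))+P_k\big(f(x,y)-f_k^*(x)\big)+\frac{\theta_k}2\|y\|^2,
$$

$$
\varphi_k(x):=\inf_{y\in Y}\Big\{F(x,y)+\sum_iP_k(H_i(x,y)-u)+Q_k(x,y)\Big\}.\tag{1}
$$

Since $f_k^*$ may be infinite, we set $P_k(-\infty):=\inf P_k$ and $P_k(+\infty):=+\infty$. Different terms may use different functions $P_k$ without affecting the proofs in Section 4.1.

### 3.2 Extension for Pessimistic BLO

The pessimistic approximation subtracts the same auxiliary term:

$$
\varphi_k^p(x):=\sup_{y\in Y}\{F(x,y)-Q_k(x,y)\}.
$$

### 3.3 Relaxed LL Solutions and Perturbations

A barrier only sees strictly feasible points. We therefore define

$$
\hat f(x):=\inf\{f(x,z):z\in Y,\ h(x,z)<0\},\qquad
\hat S(x):=\{y\in Y:h(x,y)\le0,\ f(x,y)\le\hat f(x)\}.
$$

Then $S(x)\subset\hat S(x)$. Let $\hat\varphi$ and $\hat\varphi^p$ be defined as $\varphi$ and $\varphi^p$, with $\hat S$ in place of $S$. Open balls are written $\mathbb B(y,\varepsilon)$.

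**Definition 1.** The LL problem is *enforceable* if, for all $x\in X$, $y\in\hat S(x)$ and $\varepsilon>0$, there is $x'\in X$ with

$$
\|x'-x\|<\varepsilon,\qquad S(x')\ne\emptyset,\qquad \hat S(x')\subset\mathbb B(y,\varepsilon).
$$

A *perturbation* is a continuous map $\xi=(\xi_0,\dots,\xi_J):X\times Y\to\mathbb R^{J+1}$. It replaces $f$ by $f+\xi_0$ and $h_j$ by $h_j+\xi_j$. We mark perturbed objects by a superscript $\xi$ when necessary, and put $\mathbf 1=(1,\dots,1)\in\mathbb R^{J+1}$.

**Definition 2.** A Banach space $\Xi$ of perturbations is *admissible* if:

1. it contains $(\|y-y_0\|^2-\rho^2)\mathbf 1$ for all $y_0\in\mathbb R^n$ and $\rho>0$;
2. there is $C$ such that $|\xi_j(x,y)|\le C\|\xi\|(1+\|y\|^2)$ for all $\xi,j,x,y$.

One example is $\{(\alpha\|y\|^2+\langle b,y\rangle+c)\mathbf 1\}$, which has dimension at most $n+2$. For compact $Y$, other examples are all continuous perturbations, and all polynomial perturbations of degree at most $d$, where $d\ge2$.

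A *Lipschitz hypersurface* in $\Xi$ is a set $\{w+s(w)e:w\in\Xi_0\}$, where $e\neq0$, $\Xi_0$ is a closed complement of $\mathbb Re$, and $s:\Xi_0\to\mathbb R$ is Lipschitz. A countable union of such sets is meagre. In finite dimension it has Lebesgue measure zero and Hausdorff codimension at least one.

## 4 Theoretical Analysis

The three lemmas of this section are proved in Appendix A.

### 4.1 Convergence Analysis

**Definition 3.** Functions $\psi_k:X\to[-\infty,\infty]$ *epi-converge* to $\psi$, written $\psi_k\xrightarrow{e}\psi$, if for each $x\in X$:

1. $\liminf_k\psi_k(x_k)\ge\psi(x)$ for all sequences $x_k\to x$ in $X$;
2. $\limsup_k\psi_k(x_k)\le\psi(x)$ for some sequence $x_k\to x$ in $X$.

We write $\operatorname{cl}\psi$ for the lower semicontinuous hull of $\psi$ on $X$, which has the same infimum as $\psi$. Points $x_k$ are *asymptotic minimizers* if $\psi_k(x_k)\le\inf\psi_k+o(1)$. We use the following standard facts [18, Chapter 7]. Epi-limits are lower semicontinuous. On a compact set, epi-convergence implies that $\inf\psi_k\to\inf\psi$ and that cluster points of asymptotic minimizers minimize $\psi$.

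The next two assumptions hold throughout.

**Assumption 1 (The problem).** The set $X\subset\mathbb R^m$ is nonempty and compact, $Y\subset\mathbb R^n$ is nonempty and closed, and $F,f,H,h$ are continuous on $X\times Y$.

**Assumption 2 (The parameters).** The positive numbers $\mu_k,\theta_k$ tend to zero. The maps $P_k,B_k:\mathbb R\to[0,\infty]$ are continuous and non-decreasing, and:

1. $P_k(0)\to0$, and $P_k(\omega)\to\infty$ for each $\omega>0$;
2. $B_k=\infty$ on $[0,\infty)$, and $B_k(\omega)\to0$ for each $\omega<0$.

Assumption 2 covers the auxiliary functions of [1]. By monotonicity, along any subsequence,

$$
P_k(\omega_k)\text{ bounded}\quad\Longrightarrow\quad\limsup\omega_k\le0.\tag{2}
$$

We call $F$ *level-bounded* if each set $\{(x,y)\in X\times Y:F(x,y)\le c\}$ is bounded. Since $X$ is compact, this is the condition used in [1].

**Lemma 1.**

1. If $y\in\hat S(x)$, then $Q_k(x,y)\le(J+1)P_k(0)+\theta_k\|y\|^2/2$.
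2. If $(x_k,y_k)\to(x,y)$ and $Q_k(x_k,y_k)$ is bounded along a subsequence, then $y\in\hat S(x)$.

**Lemma 2.** Let $\Xi$ be admissible. There is a set $N\subset\Xi$, covered by countably many Lipschitz hypersurfaces, such that the LL problem perturbed by any $\xi\in\Xi\setminus N$ is enforceable. The set $N$ does not depend on $F,H,u$ or the parameters.

**Theorem 1 (Convergence for Optimistic BLO).** *Let $F$ be level-bounded.*

1. *With no further condition, $\varphi_k\xrightarrow{e}\hat\varphi$.*
2. *Suppose that one of the following holds:*

   *(a) $\hat f=f^*$ on $X$;*

   *(b) the LL problem is enforceable, and $u$ lies outside a countable set determined by the data, which is empty if there are no constraints $H_i$.*

   *Then*
   $$
   \varphi_k\xrightarrow{e}\operatorname{cl}\varphi,\qquad \inf_X\varphi_k\to\inf_X\varphi,
   $$
   *and cluster points of asymptotic minimizers minimize $\operatorname{cl}\varphi$. In case (a), $\operatorname{cl}\varphi=\varphi$.*
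3. *For any admissible $\Xi$, the conclusions of case (b) hold for every perturbation $\xi\in\Xi$ outside countably many Lipschitz hypersurfaces, and for all but countably many $u$.*

*Proof.* (1) If $y\in\hat S(x)$ and $H(x,y)\le u$, Lemma 1(1) gives $\varphi_k(x)\le F(x,y)+o(1)$. Hence the constant sequence satisfies the second condition of Definition 3.

Now let $x_k\to x$ and $\liminf\varphi_k(x_k)<c<\infty$. Along a subsequence, choose $y_k$ at which the objective in (1) is below $c$. The auxiliary terms are nonnegative, so $F(x_k,y_k)<c$, and we may assume $y_k\to y$. Then $F(x_k,y_k)$ converges, so the auxiliary terms are bounded. Lemma 1(2) and (2) give $y\in\hat S(x)$ and $H(x,y)\le u$. Thus $\hat\varphi(x)\le F(x,y)\le c$, which proves the first condition.

(2) In case (a), $\hat S=S$, so $\varphi=\hat\varphi$, and this function is lower semicontinuous by part 1.

In case (b), $\hat\varphi$ is lower semicontinuous and $\hat\varphi\le\varphi$, so $\hat\varphi\le\operatorname{cl}\varphi$. For the converse, let $\hat G$ be the graph of $\hat S$, and put $\bar H=\max_iH_i$, with $\bar H=-\infty$ if $I=0$. Every local minimum value of $\bar H$ on $\hat G$ is the infimum of $\bar H$ over a member of a fixed countable base of $\hat G$. There are therefore countably many such values. Let $u$ differ from all of them.

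Every $(x,y)\in\hat G$ with $\bar H(x,y)\le u$ is then a limit of points of $\hat G$ at which $\bar H<u$. By enforceability, the graph of $S$ is dense in $\hat G$. Hence $(x,y)$ is a limit of points $(x_i,y_i)$ with $y_i\in S(x_i)$ and $\bar H(x_i,y_i)<u$. It follows that

$$
\operatorname{cl}\varphi(x)\le\lim_iF(x_i,y_i)=F(x,y).
$$

Taking the infimum over $y$ gives $\operatorname{cl}\varphi\le\hat\varphi$. The remaining claims follow from epi-convergence.

(3) Combine part 2 with Lemma 2. ∎

**Remark 1.** The proof in [1] is written for one LL constraint. In that case (CQ) makes every feasible point a limit of strictly feasible points, so case (a) contains [1, Theorem 1]. For $J\ge2$, imposing (CQ) on each constraint separately is not sufficient, as Theorem 3 will show.

**Corollary 1 (Convergence for Pessimistic BLO).** *Let $-F$ be level-bounded, and suppose there are no constraints $H_i$. Then $\varphi_k^p\xrightarrow{e}\operatorname{cl}\hat\varphi^p$.*

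*Suppose also that $S(x)\ne\emptyset$ on $X$, and that either $\hat f=f^*$ or the LL problem is enforceable. Then $\varphi_k^p\xrightarrow{e}\operatorname{cl}\varphi^p$, and asymptotic minimizers $x_k$ of $\varphi_k^p$ satisfy $\varphi^p(x_k)\to\inf\varphi^p$. In the enforceable case, moreover, $\operatorname{cl}\varphi^p=\operatorname{cl}\varphi$ and $\varphi(x_k)\to\inf\varphi$.*

*Proof.* The set $\{F\ge c\}$ is bounded. By Lemma 1(1), there are numbers $\varepsilon_k(c)\to0$ such that, for all $x\in X$,

$$
\hat\varphi^p(x)>c\quad\Longrightarrow\quad\varphi_k^p(x)\ge c-\varepsilon_k(c).\tag{3}
$$

If $x_k\to x$ and $c<\operatorname{cl}\hat\varphi^p(x)$, then eventually $\hat\varphi^p(x_k)>c$. This gives the first condition of Definition 3.

Suppose $\varphi_k^p(x)>c$ along a subsequence. Choose $y_k$ with $F(x,y_k)-Q_k(x,y_k)>c$. Both $y_k$ and $Q_k(x,y_k)$ are bounded, so Lemma 1(2) yields $y\in\hat S(x)$ with $F(x,y)\ge c$. Thus $\limsup_k\varphi_k^p(x)\le\hat\varphi^p(x)$ for every $x$. Apply this at points $x^i\to x$ with $\hat\varphi^p(x^i)\to\operatorname{cl}\hat\varphi^p(x)$. A diagonal sequence then satisfies the second condition.

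If $\hat f=f^*$, then $\hat\varphi^p=\varphi^p$. In the enforceable case, Definition 1 and continuity of $F$ give $\operatorname{cl}\hat\varphi^p(x)\le F(x,y)$ for all $y\in\hat S(x)$. Therefore

$$
\operatorname{cl}\hat\varphi^p\le\hat\varphi\le\varphi\le\varphi^p\le\hat\varphi^p,
$$

and all these functions have the same closure and the same infimum.

Finally, asymptotic minimizers satisfy $\varphi_k^p(x_k)\to\inf\hat\varphi^p$, so (3) gives $\hat\varphi^p(x_k)\to\inf\hat\varphi^p$. The remaining claims follow from $\varphi\le\varphi^p\le\hat\varphi^p$. ∎

### 4.2 Rate Analysis

**Assumption 3 (The Gaussian model).**

1. The set $Y$ is compact, $\|y\|\le D$ on $Y$, and $|F|\le R$ on $X\times Y$, where $R>0$. All UL constraints are included in $X$.
2. The LL problem is perturbed by $\xi=\eta\sum_{i=1}^Mg_ie_i$. Here $\eta>0$, the vector $g$ is standard Gaussian in $\mathbb R^M$, and the $e_i$ are fixed perturbations.
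3. There are $a,b\in\mathbb R^M$ with $\sum_ia_ie_i=F\mathbf 1$ and $\sum_ib_ie_i=\mathbf 1$.

The noise enters the bound only through

$$
K:=\frac{R(\|a\|+2R\|b\|)}{\eta}.
$$

**Remark 2.** For any continuous problem, the two-parameter noise $\xi=\eta(g_1F/R+g_2)\mathbf 1$ is allowed, with $K=3R^2/\eta$. The usual smoothed model for polynomial data of degree at most $d$ is also allowed. It adds independent $\mathcal N(0,\eta^2)$ noise to each coefficient of $f$ and $h$ up to degree $d$. In that case $K=R\sqrt{J+1}\,(\|F\|_{\rm coef}+2R)/\eta$, where $\|F\|_{\rm coef}$ is the Euclidean norm of the coefficients of $F$.

We measure the accuracy of stage $k$ by

$$
\nu_k:=(J+1)P_k(0)+\frac{\theta_kD^2}2,\qquad r_k(t):=\sup_{\omega\in\mathbb R}\big(\omega-tP_k(\omega)\big)^+\quad(t>0),
$$

and by any $\beta_k>0$ such that

$$
JB_k(-\beta_k)+\mu_kD^2/2\le\beta_k.
$$

The next lemma turns a low optimistic value into a low pessimistic value for a nearby problem. The perturbation it uses depends on the level $c$, but not on the point at which that level is reached.

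**Lemma 3.** Let Assumption 3(1) hold. Fix $k$, $c\in\mathbb R$ and $t>0$ with $r_k(t)<\infty$. Put

$$
\gamma:=\frac{2(r_k(t)+\beta_k)}t,\qquad \zeta:=t\Big(F-c-\frac\gamma2\Big)\mathbf 1.
$$

For any continuous LL data and any $x\in X$,

$$
\varphi_k(x)<c\quad\Longrightarrow\quad S^\zeta(x)\ne\emptyset\ \text{ and }\ \varphi_k^{p,\zeta}(x)\le c+\gamma.
$$

Fix a nonempty compact set $A\subset X$, and let $A_\xi$ be the set of $x\in A$ at which the perturbed LL problem is feasible. Write $[s]:=\max\{-R,\min\{s,R\}\}$. For the perturbed problem, define

$$
v=\Big[\inf_A\varphi\Big],\quad v^p=\Big[\inf_{A_\xi}\varphi^p\Big],\quad
v_k=\Big[\inf_A\varphi_k\Big],\quad v_k^p=\Big[\inf_{A_\xi}\varphi_k^p\Big].
$$

The truncation changes $v$ and $v^p$ only if $A_\xi$ is empty, in which case both equal $R$.

**Theorem 2 (Rate for Optimistic and Pessimistic BLO).** *Under Assumption 3, for every $k$ there is a random variable $E_k\ge0$ with*

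$$
\mathbb E\,E_k\le\inf_{t>0}\Big\{Kt+\frac{2(r_k(t)+\beta_k)}t\Big\}+4\nu_k,\tag{4}
$$

*such that:*

1. *any two of $v,v^p,v_k,v_k^p$ differ by at most $E_k$;*
2. *every minimizer $x_k$ of $\varphi_k^p$ on $A_\xi$ satisfies $v\le\varphi(x_k)\le\varphi^p(x_k)\le v+E_k$.*

*Proof.* We may assume that the right side of (4) is finite. Define functions of $g$ by

$$
L:=\inf_A\varphi_k-\nu_k,\qquad U:=\inf_{A_\xi}\varphi_k^p+\nu_k,\qquad E_k:=[U]-[L]+2\nu_k.
$$

Since $Y$ is compact, $f_k^*$, $\varphi_k$ and $\varphi_k^p$ are continuous extended-real-valued functions of $(g,x)$. The set of $(g,x)$ with $x\in A_\xi$ is closed. Thus $L$ is continuous and $U$ is lower semicontinuous, so $E_k$ is measurable.

Lemma 1(1) gives $Q_k\le\nu_k$ on the graph of $S$. Hence

$$
\varphi_k-\nu_k\le\varphi\le\varphi^p\le\varphi_k^p+\nu_k\quad\text{on }A_\xi,
$$

while $\varphi=+\infty$ on $A\setminus A_\xi$. It follows that $[L]\le v\le v^p\le[U]$. Also $|v_k-[L]|\le\nu_k$ and $|v_k^p-[U]|\le\nu_k$. This proves claim 1. Claim 2 follows from $\varphi^p(x_k)\le U$ and $|\varphi^p(x_k)|\le R$.

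To prove (4), fix $t$ with $r_k(t)<\infty$, take $\gamma$ from Lemma 3, and set $\lambda:=\gamma+2\nu_k$. It suffices to show

$$
\mathbb E\big([U]-[L]\big)\le Kt+\lambda.\tag{5}
$$

This is immediate if $\lambda>2R$, so assume $\lambda\le2R$. For $|c|\le R$, put

$$
w_c:=\frac t\eta\Big(a-\Big(c+\frac\lambda2\Big)b\Big),\qquad\text{so that}\qquad\|w_c\|\le\frac{Kt}R.
$$

Replacing $g$ by $g+w_c$ adds $t(F-c-\nu_k-\gamma/2)\mathbf 1$ to the LL data. If $L(g)<c$, then $\varphi_k(x)<c+\nu_k$ for some $x\in A$. Lemma 3, applied at level $c+\nu_k$, therefore gives

$$
L(g)<c\quad\Longrightarrow\quad U(g+w_c)\le c+\lambda.
$$

The vector $w_c$ is deterministic. The laws of $g+w_c$ and $g$ have relative entropy $\|w_c\|^2/2$. By Pinsker's inequality, their probabilities of any event differ by at most $\|w_c\|/2$. Thus

$$
\mathbb P(L<c)\le\mathbb P(U\le c+\lambda)+\frac{Kt}{2R}.
$$

Integrating over $c$, we obtain

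$$
\begin{aligned}
\mathbb E\big([U]-[L]\big)&=\int_{-R}^R\big(\mathbb P(L<c)-\mathbb P(U\le c)\big)\,dc\\
&\le Kt+\int_{\mathbb R}\mathbb P(c<U\le c+\lambda)\,dc\ \le\ Kt+\lambda.
\end{aligned}
$$

This is (5). ∎

The right side of (4) does not depend on $f$, $h$ or $A$. Taking $A=X$ bounds the error in the optimal value. Taking $A$ to be the part of $X$ in a closed ball bounds the errors in the local infima that govern epi-convergence.

**Corollary 2.** *Let Assumption 3 hold. Take $P_k(\omega)=(\omega^+)^2/(2\sigma_k)$, and $B_k(\omega)=-\sigma_{B,k}/\omega$ for $\omega<0$. Then*

$$
\mathbb E\,E_k\le\Delta_k:=2(K^2\sigma_k)^{1/3}+3(JK^2\sigma_{B,k})^{1/4}+2D(K\mu_k)^{1/2}+2D^2\theta_k.
$$

*Moreover, $E_k=o(k^2\Delta_k)$ almost surely. In particular, geometrically decreasing parameters give almost sure R-linear convergence of the values.*

*Proof.* Here $\nu_k=\theta_kD^2/2$ and $r_k(t)=\sigma_k/(2t)$. We may take $\beta_k=\sqrt{J\sigma_{B,k}}+\mu_kD^2/2$. With $t=(\sigma_k/K)^{1/3}+(2\beta_k/K)^{1/2}$, inequality (4) gives

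$$
\mathbb E\,E_k\le2(K^2\sigma_k)^{1/3}+2\sqrt{2K\beta_k}+2D^2\theta_k\le\Delta_k.
$$

The series $\sum_{k\ge1}E_k/(k^2\Delta_k)$ has finite expectation, so its terms tend to zero almost surely. ∎

Table 1 compares these results with earlier ones.

**Table 1.** Guarantees for the approximation of global solutions.

| Result | Main conditions | Type of BLO | Guarantee |
|---|---|---|---|
| [1, Theorem 1] | $C^1$ data, (CQ) | Optimistic | Asymptotic |
| [3] | LL calmness | Optimistic | Asymptotic |
| [4] | Convex LL, concave $F$, $\varphi^p=\operatorname{cl}\varphi^p$ | Pessimistic | Asymptotic |
| [5] | Exact LL constraints, $\varphi^p=\operatorname{cl}\varphi^p$ | Pessimistic | Asymptotic |
| [6, 7, 8] | Smooth data, uniform PL or error bound | Optimistic | Rate |
| Theorem 1, Corollary 1 | Generic continuous data | Both | Epi-convergence |
| Theorem 2 | Continuous data, Gaussian perturbation | Both | Explicit rate |

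### 4.3 Limits of Sequential Minimization

We now show that a different scheme cannot remove the exceptional problems from Theorem 1. We use two classical results.

- *Whitney's theorem.* Every closed subset of $\mathbb R^d$ is the zero set of a nonnegative $C^\infty$ function.
- *Hurewicz's theorem* [19, Section 27]. In the space of nonempty compact subsets of $[0,1]$ with the Hausdorff metric, the sets containing an irrational number form a non-Borel family.

**Theorem 3 (No Scheme Converges on All Problems).** *There is a family of optimistic problems with $X=[0,1]$, $Y=\mathbb R^2$, fixed $C^\infty$ functions $F,h_1,h_2$, and LL objective*

$$
f(x,y)=-y_1\big(1+y_1+q(x)^2\big),\qquad q\in C^\infty[0,1],
$$

*with the following properties. The function $F$ is level-bounded, all LL solution sets are nonempty, and (CQ) holds. The optimal value $V(q)\in\{0,1\}$ is not a Borel function of $q$. Consequently, $V$ is neither a pointwise limit nor an iterated pointwise limit of sequences of Borel functions of $q$.*

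*Proof.* Let $T(x)=1/j$ if $x=i/j$ in lowest terms, and $T(x)=0$ if $x$ is irrational. This function is upper semicontinuous, so

$$
Z:=\{(x,s):0\le x\le1,\ -1\le s\le T(x)\}
$$

is closed. Choose a smooth $W\ge0$ with zero set $Z$, and put

$$
F=(1+y_1)^2+y_2^2,\qquad h_1=W(x,y_1)+y_2,\qquad h_2=W(x,y_1)-y_2.
$$

Neither $h_j(x,\cdot)$ has a critical point, so (CQ) holds. The LL feasible set is $[-1,T(x)]\times\{0\}$.

Since $f$ is strictly concave in $y_1$, its minimizers are endpoints of this segment. The endpoint values are $q(x)^2\ge0$ and $-T(x)(1+T(x)+q(x)^2)\le0$. Thus $y_1=-1$ is optimal exactly when $q(x)=T(x)=0$, and then $\varphi(x)=0$. Otherwise $\varphi(x)=(1+T(x))^2$. Therefore $V(q)=0$ if $q$ has an irrational zero, and $V(q)=1$ if it has none.

Enumerate the bounded open intervals with rational endpoints as $I_1,I_2,\dots$. Choose smooth functions $\chi_i$ that are positive on $I_i$, vanish elsewhere, and satisfy $\|\chi_i\|_{C^i}\le2^{-i}$. For a nonempty compact $C\subset[0,1]$, set

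$$
q_C:=\sum_{i:\ \overline{I_i}\cap C=\emptyset}\chi_i.
$$

The series converges in $C^\infty[0,1]$, and the zero set of $q_C$ is $C$. Each condition $\overline{I_i}\cap C=\emptyset$ is open in $C$. Hence $C\mapsto q_C$ is a pointwise limit of Borel maps, and is Borel.

If $V$ were Borel, then $\{C:V(q_C)=0\}$ would be Borel, contrary to Hurewicz's theorem. The last claim holds because pointwise limits preserve Borel measurability. ∎

## 5 Analytical Examples

The computations for this section are in Appendix B.

### 5.1 BLO with Constraints

Let $X=[-1,1]$, $Y=[-4,1]$, and

$$
F=y-x,\qquad f=-y,\qquad h=y^2(y+3)-x.
$$

Then $\inf\varphi=-3$ is approached only as $x\uparrow0$, whereas $\varphi(0)=0$. The closure in Theorem 1 is therefore necessary.

At $x=0$, both (CQ) and the local calmness of [3] fail. Condition (CQ) still fails at some $x$ after any perturbation of $h$ with uniform norm below $1$. Nevertheless, the LL problem is enforceable, so Theorem 1 and Corollary 1 apply.

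### 5.2 Pessimistic BLO

Let $X=[-1,1]$ and $Y=\mathbb R$, with no constraints, and

$$
F=x^2+y-y^2,\qquad f=(y^2-1)^2+\tfrac x4(3y-y^3).
$$

Then $\varphi^p(x)=x^2-2$ for $x>0$, and $\varphi^p(x)=x^2$ for $x\le0$. This function has no minimizer. So the closure in Corollary 1 is necessary even without constraints. In particular, the assertion in [1, Corollary 1] that cluster points minimize $\varphi^p$ needs a further hypothesis, such as lower semicontinuity.

### 5.3 Sharpness of the Rate

Let $X=\{0\}$, $Y=[-3,3]^2$, and

$$
F=y_1,\quad f=\eta\big((y_1-1)^2+y_2\big),\quad h=-\eta y_2,\quad \xi=\eta(g_1y_1+g_2)\mathbf 1.
$$

Assumption 3 holds with $R=3$, $D^2=18$ and $K=21/\eta$. Use the auxiliary functions of Corollary 2, and define $\tau>0$ by

$$
\tau^2:=\frac{2\sqrt{\sigma_{B,k}}+\mu_k/4}\eta+\Big(\frac{\sigma_k}{\eta^2}\Big)^{2/3}.
$$

Suppose $\mu_k\le\eta$, $\tau\le1$ and $\theta_k\le\tau/36$. On the event $|g_1|,|g_2|\le1/10$,

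$$
v-v_k\ge\tau/4,\qquad v_k^p-v^p\ge\tau/4.\tag{6}
$$

In this regime $\Delta_k$ is at most an absolute multiple of $\tau$. Both expected errors are therefore at least an absolute multiple of $\Delta_k$. The joint dependence of Corollary 2 on $K,\sigma_k,\sigma_{B,k}$ and $\mu_k$ cannot be improved.

## 6 Conclusions

BVFSM epi-converges to the closure of the true value function for generic continuous LL data, with no constraint qualification. Under a Gaussian perturbation, its optimistic and pessimistic versions obey an explicit error bound with sharp exponents that do not depend on the dimensions. No scheme with Borel outputs can converge on all optimistic problems. The rate requires a compact $Y$ and excludes UL constraints involving $y$. Extending it to such constraints remains open.

## Appendix A: Proofs of Lemmas in Section 4

### A.1 Lemma 1

(1) The barrier sum is nonnegative, and it is infinite unless $h<0$. Hence $f_k^*(x)\ge\hat f(x)\ge f(x,y)$. All $J+1$ arguments of $P_k$ in $Q_k(x,y)$ are thus nonpositive, and the bound follows by monotonicity.

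(2) Work along the given subsequence. By (2) and continuity, $h(x,y)\le0$ and $f(x,y)\le\liminf f_k^*(x_k)$.

Let $z\in Y$ satisfy $h(x,z)<0$. For some $\delta>0$, eventually $h(x_k,z)\le-\delta$. Then

$$
f_k^*(x_k)\le f(x_k,z)+JB_k(-\delta)+\frac{\mu_k}2\|z\|^2\longrightarrow f(x,z).
$$

So $f(x,y)\le f(x,z)$ for every such $z$, which means $y\in\hat S(x)$. ∎

### A.2 Lemma 2

Fix a member $O$ of a countable base of $X$, a point $y_0\in\mathbb Q^n$, and a rational $\rho>0$ such that $Y\cap\mathbb B(y_0,\rho)\ne\emptyset$. Consider two properties of $\xi\in\Xi$:

- (i) for some $x\in O$, the set $\hat S^\xi(x)$ meets $\mathbb B(y_0,\rho)$;
- (ii) for some $x\in O$, we have $S^\xi(x)\ne\emptyset$ and $\hat S^\xi(x)\subset\mathbb B(y_0,3\rho)$.

Let $N'$ be the set of $\xi$ that satisfy (i) but not (ii).

*Step 1: a cone of perturbations.* Put $e:=(\|y-y_0\|^2-4\rho^2)\mathbf 1$, a nonzero element of $\Xi$. The ratio

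$$
\frac{\big|\|y-y_0\|^2-4\rho^2\big|}{1+\|y\|^2}
$$

is bounded away from zero on $\{\|y-y_0\|\le\rho\}\cup\{\|y-y_0\|\ge3\rho\}$. By admissibility, there is $\kappa>0$ such that every $\zeta$ in the cone

$$
\mathcal C:=\{se':s>0,\ \|e'-e\|<\kappa\}
$$

has all components negative where $\|y-y_0\|\le\rho$, and all components positive where $\|y-y_0\|\ge3\rho$.

*Step 2: if $\xi$ satisfies (i) and $\zeta\in\mathcal C$, then $\xi+\zeta$ satisfies (ii).* Choose $x\in O$ and $y\in\hat S^\xi(x)\cap\mathbb B(y_0,\rho)$. Then $h^{\xi+\zeta}(x,y)<0$. Consequently the closed set

$$
Z:=\{z\in Y:h^{\xi+\zeta}(x,z)\le0,\ f^{\xi+\zeta}(x,z)\le f^{\xi+\zeta}(x,y)\}
$$

contains both $y$ and $\hat S^{\xi+\zeta}(x)$.

Suppose $z\in Z$ and $\|z-y_0\|\ge3\rho$. All components of $\zeta(x,z)$ are positive, so $h^\xi(x,z)<0$. Since $y\in\hat S^\xi(x)$, we get $f^\xi(x,y)\le f^\xi(x,z)$. Adding $\zeta_0(x,y)<0<\zeta_0(x,z)$ contradicts $z\in Z$.

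Hence $Z\subset\mathbb B(y_0,3\rho)$, and $Z$ is compact. Any minimizer of $f^{\xi+\zeta}(x,\cdot)$ on $Z$ belongs to $S^{\xi+\zeta}(x)$. This proves (ii).

*Step 3: $N'$ lies in a Lipschitz hypersurface.* By Step 2, no difference of two elements of $N'$ belongs to $\mathcal C$. Choose a closed complement $\Xi_0$ of $\mathbb Re$. If $w+se$ and $w'+s'e$ belong to $N'$, with $w,w'\in\Xi_0$ and $s'>s$, then

$$
(s'-s)\Big(e+\frac{w'-w}{s'-s}\Big)\notin\mathcal C,\qquad\text{so}\qquad s'-s\le\frac{\|w'-w\|}\kappa.
$$

Thus $N'$ is the graph of a real-valued Lipschitz function on a subset of $\Xi_0$. Such a function has a Lipschitz extension to $\Xi_0$.

*Step 4: conclusion.* Let $N$ be the union of the countably many sets $N'$. Take $\xi\notin N$, $y\in\hat S^\xi(x)$ and $\varepsilon>0$. Choose $O\ni x$ of diameter less than $\varepsilon$, a rational $\rho\in(0,\varepsilon/4)$, and $y_0\in\mathbb Q^n$ with $\|y-y_0\|<\rho$. Property (i) holds, and therefore so does (ii). Since $\mathbb B(y_0,3\rho)\subset\mathbb B(y,\varepsilon)$, Definition 1 is satisfied. ∎

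### A.3 Lemma 3

We omit the argument $x$, write $r=r_k(t)$ and $\beta=\beta_k$, and mark objects perturbed by $\zeta$ with a tilde. Since $Y$ is compact, $f_k^*>-\infty$ and $\tilde f_k^*>-\infty$. The definitions of $\beta$ and $r$ give, for every $z\in Y$,

$$
h(z)\le-\beta\quad\Longrightarrow\quad f_k^*\le f(z)+\beta,\tag{7}
$$

$$
\max\{h_1(z),\dots,h_J(z),\ f(z)-f_k^*\}\le r+tQ_k(z).\tag{8}
$$

Both statements also hold for the perturbed data. Each component of $\zeta$ equals

$$
\psi:=t(F-c)-r-\beta.
$$

Since $\varphi_k<c$, there is $y$ with $Q_k(y)<c-F(y)$. Then $r+tQ_k(y)+\psi(y)<-\beta$, and (8) gives

$$
\tilde h(y)\le-\beta,\qquad\tilde f(y)\le f_k^*-\beta.
$$

The perturbed LL problem is therefore feasible, and it has a solution by compactness. Applying (7) to the perturbed data, we obtain

$$
\tilde f_k^*\le\tilde f(y)+\beta\le f_k^*.\tag{9}
$$

In particular, $\tilde f_k^*$ is finite.

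Suppose some $z\in Y$ satisfies $F(z)-\tilde Q_k(z)>c+\gamma$. Since $t\gamma=2r+2\beta$,

$$
r+t\tilde Q_k(z)<r+t(F(z)-c)-t\gamma=\psi(z)-\beta.
$$

Apply (8) to the perturbed data and subtract $\psi(z)$. This gives

$$
h(z)<-\beta,\qquad f(z)+\beta<\tilde f_k^*.
$$

By (7), $f_k^*\le f(z)+\beta<\tilde f_k^*$, which contradicts (9). Hence $\tilde\varphi_k^p\le c+\gamma$. ∎

## Appendix B: Closed-form Solutions in Section 5

### B.1 BLO with Constraints

The LL solution $y(x)$ is the largest root of $y^2(y+3)=x$. For $x<0$ it lies in $(-4,-3)$, satisfies $0<y'(x)\le1/9$, and tends to $-3$ as $x\uparrow0$. Hence $\varphi(x)=y(x)-x$ decreases strictly to $-3$ on $[-1,0)$. For $x\ge0$ we have $y(x)\ge0$ and $\varphi(x)\ge-1$, with $y(0)=0$.

For $x\ne0$, $\hat S(x)=\{y(x)\}$. Also $\hat S(0)=\{-3,0\}$, and these two points are the one-sided limits of $y(x)$. Thus the LL problem is enforceable.

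For $x<0$, relaxing the constraint by $|x|$ lowers the LL value by more than $3$. This rules out local calmness at $0$.

Finally, let $\tilde h$ be continuous with $\sup|\tilde h-h|<1$. Then $\tilde h(x,0)<1-x<\tilde h(x,\pm1)$, so $\min_{|y|\le1}\tilde h(x,y)$ is attained in the interior. This minimum is continuous in $x$, positive at $x=-1$, and negative at $x=1$. It vanishes at some $x$, where (CQ) fails.

### B.2 Pessimistic BLO

We have $\partial_yf=(y^2-1)(4y-3x/4)$. The local minimizers are $y=\pm1$, with values $\pm x/2$. Since $f$ is coercive in $y$, the set $S(x)$ equals $\{1\}$, $\{-1,1\}$ and $\{-1\}$ for $x<0$, $x=0$ and $x>0$, respectively. Substitution into $F$ gives $\varphi^p$.

### B.3 Sharpness of the Rate

Assume $|g_1|,|g_2|\le1/10$, and put $\bar y:=1-g_1$ and $w:=y_2-g_1y_1-g_2$. The perturbed data are

$$
h^\xi=-\eta w,\qquad f^\xi=f^*+\eta\big((y_1-\bar y)^2+w\big),
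$$

where $f^*$ denotes the perturbed LL value. The unique LL solution has $y_1=\bar y$ and $w=0$, so $v=v^p=\bar y$.

Minimizing separately over $w>0$ and $y_1\in\mathbb R$, and using $\mu_k\le\eta$ and $\bar y\ge9/10$, we get

$$
\begin{aligned}
f_k^*-f^*&\ge\inf_{w>0}\Big(\eta w+\frac{\sigma_{B,k}}{\eta w}\Big)+\inf_{y_1}\Big(\eta(y_1-\bar y)^2+\frac{\mu_k}2y_1^2\Big)\\
&=2\sqrt{\sigma_{B,k}}+\frac{\eta\mu_k\bar y^2}{2\eta+\mu_k}\ \ge\ 2\sqrt{\sigma_{B,k}}+\frac{\mu_k}4.
\end{aligned}
$$

The two points with $y_1=\bar y\pm\tau$ and $w=0$ lie in $Y$. At both, $h^\xi=0$ and $f^\xi-f_k^*\le\eta(\sigma_k/\eta^2)^{2/3}$. Therefore

$$
Q_k\le\tfrac12(\sigma_k/\eta^2)^{1/3}+9\theta_k\le\tfrac34\tau.
$$

It follows that $\varphi_k\le\bar y-\tau/4$ and $\varphi_k^p\ge\bar y+\tau/4$. Both bounds lie in $[-3,3]$, so they survive truncation, and (6) follows.
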